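# Reinforcement Learning for Smooth Stochastic Control Problems from a Generic Reinforcement Signal Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent that controls a diffusion in $\mathbb R^d$ and observes only a scalar reinforcement, never the state. Take any smooth Lipschitz dynamics, however degenerate, and any smooth reinforcement function. We prove that after almost every polynomial perturbation of that function, of a fixed degree, the reinforcement received under a constant control determines the trajectory, unless it starts at a rest point. Hence the nonlinear filter is exact in the small-noise limit. Also, as the sampling step vanishes, noisy samples of the reinforcement yield the best value attainable by finitely valued step policies that see the state. Under a Hölder condition on the payoff, and given one control without rest points, a model-free Q-learning algorithm comes within $O(H)$ of the fully observed value for decision step $H$. The number of episodes is polynomial in $1/H$, with an exponent that depends on the dimensions and the Hölder exponent. For smooth uniformly elliptic exit problems both conditions hold, and the regret against the fully observed continuous-time optimum is sublinear.

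## 1 Introduction to RL without observation of the state

Munos and Bourgine [MB97] gave a model-based Reinforcement Learning (RL) algorithm for diffusions with unknown dynamics, and asked for a model-free one. Their learner measures the whole state vector, as do later ones (see [BK23], [JXY25], [BKPY26], [Mou26]). Here we ask whether the reinforcement signal is sufficient by itself.

The *state* $X_t\in\mathbb R^d$ depends on a *control* $u_t$ in a compact set $U\subset\mathbb R^q$ through

$$dX_t=f(X_t,u_t)\,dt+\sum_{i=1}^{l}\sigma_i(X_t,u_t)\,dw^i_t ,\tag{1}$$

where $w$ is a Brownian motion. Throughout, $f$ and the $\sigma_i$ are $\mathcal C^\infty$ on $\mathbb R^d\times\mathbb R^q$ and Lipschitz in $x$, uniformly in $u\in U$. The matrix $a=\sum_i\sigma_i\sigma_i'$ may have any rank, including zero, and the rank may vary. We call $x$ a *rest point* of $u$ if $f$ and all the $\sigma_i$ vanish at $(x,u)$.

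The *state space* is a compact set $\mathcal X$ with a closed, possibly empty, *terminal set* $T\subset\mathcal X$. Let $\tau$ be the hitting time of $T$. We assume that trajectories started in $\mathcal X$ stay there up to time $\tau$. For a discount factor $0<\gamma<1$ and a Lipschitz terminal reinforcement $R$, put

$$J(x;u(\cdot))=E\Big[\int_0^\tau\gamma^t r(X_t,u_t)\,dt+\gamma^\tau R(X_\tau)\Big],\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$

The supremum is over progressively measurable controls, so $V$ is the value under full observation.

The *elliptic case* is the setting of [MB97] with smooth data. In it, $\mathcal X=\overline O$ and $T=\partial O$ for a smooth bounded domain $O$, the function $R$ is smooth, and $a\ge cI$ on $\overline O\times U$ for some $c>0$.

A *blind* agent has a *sampling step* $\delta$. At each time $i\delta<\tau$, $i\ge1$, it receives only

$$y_i=r(X_{i\delta},u_{(i-1)\delta})+\nu\xi_i ,\tag{2}$$

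and it may then change its control. The $\xi_i$ are standard Gaussian, independent of each other and of $w$, and $\nu\ge0$ is fixed. At the first sampling time at or after $\tau$, the agent is told that the episode has ended and receives $R(X_\tau)$. All time steps in this paper are negative powers of two.

A constant $r$ reveals nothing, so some genericity is needed. Let

$$n=2d+q,\qquad\mathcal P=\{\text{polynomials on }\mathbb R^d\text{ of degree at most }2n+1\}.$$

We fix any $\mathcal C^\infty$ function $r_0$ and take

$$r(x,u)=r_0(x,u)+p(x),\qquad p\in\mathcal P .$$

Our results hold for all $p$ outside one Lebesgue-null set, which depends only on $f,\sigma,r_0$ and $U$.

*Section 2* shows that the reinforcement determines the state and deduces that a blind agent loses no value in the limit. *Section 3* gives the learning algorithm and its sample complexity. *Section 4* compares these results with earlier work. The proofs are in *appendix A*.

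## 2 A reconstruction theorem

Fix $u$, omit it from the notation, and write $h=r(\cdot,u)$. Vector fields act as derivations, so that $fg=f\cdot\nabla g$. For smooth $g_1,g_2$, the quadratic covariation of $g_1(X)$ and $g_2(X)$ grows at the rate $\Gamma(g_1,g_2)(X_t)$, where

$$\Gamma(g_1,g_2)=\sum_i(\sigma_ig_1)(\sigma_ig_2).$$

Define $\varphi_0=h$ and $\varphi_{j+1}=\Gamma(h,\varphi_j)$, and let

$$\Phi=(\varphi_0,\dots,\varphi_n),\qquad\Psi=(h,fh,\dots,f^nh).$$

The vector $\Phi(X_t)$ can be computed from the signal $h(X)$ by repeated covariations. On a time interval where the motion is deterministic, $\Psi(X_t)$ can be computed by differentiation. Neither computation uses the model. We use the maximum norm on $\mathbb R^{n+1}$.

**Lemma 1 (Separation)** *There is an explicit integer $k=k(d,q)\ge2$ such that almost every $p\in\mathcal P$ has the following property. For each ball $B\subset\mathbb R^d$ there is $s_0>0$ such that, for all $0<s\le s_0$, $u\in U$, $x,y\in B$ and $i\le l$:*

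- *(a) if $\varphi_1(x)\ge s$ and $|x-y|\ge s$, then $|\Phi(x)-\Phi(y)|\ge s^k$;*
- *(b) if $|f(x)|\ge s$ and $|x-y|\ge s$, then $|\Psi(x)-\Psi(y)|\ge s^k$;*
- *(c) if $|\sigma_i(x)|\ge s$, then $\max_{1\le j\le n}|\sigma_i^jh(x)|\ge s^k$.*

We call such a $p$ *generic*. Part (a) locates the state while the signal is rough, and part (b) locates it while the motion is deterministic. Part (c) excludes the remaining possibility, that noise moves the state while the signal stays smooth.

**Theorem 1 (Reconstruction of the state)** *Let $p$ be generic. For each $t_0>0$ there is a Borel map $\Lambda:U\times\mathcal C([0,t_0];\mathbb R)\to\mathcal C([0,t_0];\mathbb R^d)$ with the following property. For every constant control $u$ and every initial state that is not a rest point of $u$, the solution of (1) almost surely never reaches a rest point and satisfies*

$$(X_t)_{t\le t_0}=\Lambda\big(u,(r(X_t,u))_{t\le t_0}\big).$$

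Thus, if the initial law gives no mass to rest points, the scalar process $h(X)$ and the $d$-dimensional process $X$ generate the same completed $\sigma$-field on every time interval of positive length. Neither ellipticity nor Hörmander's condition is required.

**Remark 1** The restrictions cannot simply be dropped. A linear or radial function does not determine a Brownian motion in dimension $d\ge2$. At a rest point the signal is a single number. The degree must also grow with $d$. Indeed, if $f$ is a nonzero constant, $\sigma=0$, $r_0=0$ and $\deg p<d$, then the signal depends on the initial state through fewer than $d$ continuous functions.

**Corollary 1 (Maximal accuracy of the filter)** *Let $p$ be generic, let $u$ be constant, and let the initial law give no mass to rest points. Let $\mathcal Y_t^\varepsilon$ be generated by the observations $\int_0^{t'}h(X_v)\,dv+\varepsilon\tilde w_{t'}$ for $t'\le t$, where $\tilde w$ is an independent Brownian motion. Then for every $t>0$ and every bounded Borel $g$,*

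$$\lim_{\varepsilon\downarrow0}E\big|g(X_t)-E[g(X_t)\mid\mathcal Y^\varepsilon_t]\big|^2=0 .$$

We now return to control. A *sighted step policy* has a step $H$ and a finite set of controls. At time $iH$ it chooses a control from this set as a Borel function of $X_0,X_H,\dots,X_{iH}$, and holds it for time $H$. Let $V_*(x)$ be the supremum of $J$ over all such policies, steps and finite sets. Let $V^\delta_{\rm blind}(x)$ be the supremum over finitely valued policies that use only the samples (2).

**Theorem 2 (No loss of value)** *Let $p$ be generic. For every noise level $\nu$ and every $x\in\mathcal X$,*

$$\lim_{\delta\downarrow0}V^\delta_{\rm blind}(x)=V_*(x).$$

*In the elliptic case, $V_*=V$.*

**Remark 2** The limit requires no regularity of the terminal set or of the value function. However, the policies in theorem 2 may depend on the model and on the initial state. The algorithm below is given neither.

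## 3 The reinforcement learning algorithm

We use two hypotheses.

**(H1)** Some known control $\bar u\in U$ has no rest point in $\mathcal X$.

**(H2)** There are $C$ and $\kappa\in(0,1]$ such that $|J(x;u(\cdot))-J(x';u(\cdot))|\le C|x-x'|^\kappa$ for all $x,x'\in\mathcal X$ and every control process $u(\cdot)$.

Both hold in the elliptic case. Hypothesis (H2) also holds for arbitrary dynamics (1) when $T$ is empty (see A.6).

Choose a *decision step* $H\le1/(8n)$ and a set $U_H\subset U$ of $O(H^{-q})$ controls that comes within $H$ of every point of $U$. Let $V_H$ be the optimal value of sighted policies with step $H$ and controls in $U_H$. Choose an integer $b\ge4k/\kappa$ and set

$$s=H^b,\quad\theta=s^{2n+2},\quad\eta=\theta^{k3^n},\quad\rho=\eta^{k+1},\quad e_j=\rho^{6^{n-j}}\ (0\le j\le n),\quad\delta=e_0^6 .$$

**The probe.** The agent applies $\bar u$ for a time $s$. For a sampling time $t$, counted from the start of the probe, let $Z_0(t)$ be the mean of the next $e_0^{-3}$ samples. For $j<n$, put $t_i=t+ie_j$ and

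$$Z_{j+1}(t)=e_j^{-1/2}\sum_{0\le i<e_j^{-1/2}}\big(Z_0(t_{i+1})-Z_0(t_i)\big)\big(Z_j(t_{i+1})-Z_j(t_i)\big).\tag{3}$$

For $t\le s/2$, the vector $Z(t)=(Z_0(t),\dots,Z_n(t))$ uses only samples from the probe. The probe returns a *label*, in which integer parts are taken coordinatewise:

- If $Z_1(t)\ge2\eta$ at some sampling time $t\le s/2$, take the first such time and return $(1,\lfloor Z(t)/\rho\rfloor)$.
- Otherwise, for $0\le j\le n$, let $\hat\Psi_j$ be the $j$-th forward difference of $Z_0$ at $0$ with step $s^2$, divided by $s^{2j}$. Return $(2,\lfloor\hat\Psi/s\rfloor)$.

**The updating rule.** The agent keeps a table $Q(c,u)$, indexed by labels $c$ and controls $u\in U_H$. All entries are initially $1/H$. Let $W(c)=\max_uQ(c,u)$ and $\beta=\gamma^{H+s}$.

An episode begins with a probe, which returns $c_0$. Then *move* $i=0,1,\dots$ proceeds as follows.

1. Hold a maximizer $u_i$ of $Q(c_i,\cdot)$ for time $H$, then probe to obtain $c_{i+1}$.
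2. Let $G_i$ be the sum of $\delta\gamma^ty$ over the samples $y$ of the move, where $t$ is counted from the start of the move. If the end of the episode is announced at time $t$, add $\gamma^tR(X_\tau)$.
3. Put $\hat Q_i=G_i+\beta W(c_{i+1})$, omitting the second term if $T$ has been reached, and update

$$Q(c_i,u_i)\leftarrow Q(c_i,u_i)+H^5\beta^i\big(\hat Q_i-Q(c_i,u_i)\big).\tag{4}$$

The episode stops when $T$ is reached or after $H^{-2}$ moves. The table is kept from one episode to the next. Rule (4) is Watkins' Q-learning [Wat89] with optimistic initial values [EM01].

Let $x^e$ be the initial state of episode $e$. It is hidden from the agent and may depend arbitrarily on earlier episodes. Let $\mathcal R^e$ be the true discounted reinforcement collected in that episode, probes included.

**Theorem 3 (Convergence of the algorithm)** *Let $p$ be generic and assume (H1) and (H2). Define the integer $A=A(d,q,b)$ by $H^{-A}=\rho^{-(n+1)}H^{-q-7}$. There are constants $C$ and $C_m$, independent of $H$, such that for every $m$, with probability at least $1-C_mH^m$,*

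$$\sum_{e=1}^{N}\big(V_H(x^e)-\mathcal R^e\big)\le CH\cdot H^{-A}\qquad\text{for all }N\le H^{-A}.$$

*In particular, the mean loss over $H^{-A}$ episodes is at most $CH$.*

The total numbers of samples and of arithmetic operations are also polynomial in $1/H$.

**Corollary 2 (Regret in the elliptic case)** *In the elliptic case, let $p$ be generic. Run the algorithm for $H^{-A}$ episodes, then halve $H$, reset the table, and repeat. There is $\epsilon>0$ such that, with probability 1,*

$$\limsup_{N\to\infty}\ N^{-(1-\epsilon)}\sum_{e=1}^N\big(V(x^e)-\mathcal R^e\big)<\infty .$$

## 4 Conclusion

For smooth dynamics and a generic reinforcement function, the reinforcement signal determines the state away from rest points. Under (H1) and (H2), a model-free learner can use this fact at polynomial cost. Corollary 2 gives a Q-learning algorithm of the kind asked for in [MB97]. It needs no state measurements, no diagonal dominance of $a$ and no exploration hypothesis. It does need smoother data than [MB97], and a generic $r$.

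Theorem 1 is a stochastic counterpart of the embedding theorems of Takens [Tak81] and Aeyels [Aey81]. Polynomial perturbations were used for this purpose in [SYC91], and the covering argument for Hölder inverses follows [HK99]. In the stochastic extension [SBDH03] the reconstruction depends on the realized noise. The work [GPVC26] concerns recovery of drift and diffusion under Hörmander's condition.

The idea that quadratic variations reveal hidden coordinates is not new (see [Yor79], [JL97], [CKX09], [CD26]). The closest result is that of Clark and Crisan [CC26], who characterize identifiability by an asymmetry property of $h$. For analytic $h$ this property is the absence of Euclidean symmetries, a criterion suited to Brownian noise. Theorem 1 gives no criterion for a particular $h$. It covers every smooth Lipschitz equation, with state-dependent noise of arbitrary and varying rank.

Corollary 1 gives a generic answer, for smooth Lipschitz diffusions, to the maximal accuracy question of [KS72], [ZD88] and [vH09]. Those papers treat linear observations or finite state spaces explicitly, and [vH09] gives an abstract characterization.

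Partially observed RL can require exponentially many samples [KAL16], and positive results such as [EJKM22] assume that the state can be decoded. Here decodability is proved. The benchmark is the fully observed value, whereas approximation results such as [DPY26] aim at the partially observed optimum. Our analysis of (4) is related to that of Q-learning with aggregated states [DVZ19].

Our exponent $A$ is exponential in $d+q$, and we make no claim that it is optimal. The best exponent, and the case of coefficients with few derivatives, are left open.

## A Appendix: proofs

The constants $C$ and $c>0$ may change from line to line.

### A.1 Proof of the separation lemma

It is enough to fix $B$ and a ball $\mathcal P_0\subset\mathcal P$ and to treat almost every $p\in\mathcal P_0$. Let $j_xh=(D^jh(x))_{0\le j\le n}$ be the jet of $h$ at $x$. It lies in a space of dimension $M=\binom{n+d}{d}$.

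**The two jets have a bounded joint density.** Let $x,y\in B$ with $|x-y|\ge s/2$. We claim that the linear map $p\mapsto(j_xp,j_yp)$ has a right inverse of norm at most $Cs^{-(2n+1)}$.

For $x=0$ and $y=(1,0,\dots,0)$, the polynomials $z_1^{n+1}g(z)$ with $\deg g\le n$ have zero jet at $x$ and an arbitrary jet at $y$. The polynomials $(1-z_1)^{n+1}g(z)$ do the reverse. A similarity of ratio $|x-y|$ gives the general case.

Hence, for fixed $x,y,u$, the image of Lebesgue measure on $\mathcal P_0$ under $p\mapsto(j_xh,j_yh)$ has uniformly bounded support and a density at most $Cs^{-2M(2n+1)}$.

**Fixed points.** Put $v=a(x)\nabla h(x)$. Then $\varphi_1(x)=\nabla h(x)\cdot v$, and induction gives, for $j\ge2$,

$$\varphi_j(x)=2D^jh(x)[v,\dots,v]+\big(\text{a function of }D^ih(x),\ i<j\big).\tag{5}$$

Fix $j_yh$, which determines $\Phi(y)$. Consider the jets at $x$, within the bounded support, for which

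$$\varphi_1(x)\ge s/2,\qquad|\Phi(x)-\Phi(y)|\le\varepsilon .\tag{6}$$

Their components are constrained in turn.

- The value $h(x)$ lies in an interval of length $2\varepsilon$.
- The function $\varphi_1(x)$ is a quadratic form in $\nabla h(x)$. On each ray, (6) therefore confines $\log|\nabla h(x)|$ to an interval of length $2\varepsilon/s$. So $\nabla h(x)$ lies in a set of measure at most $C\varepsilon/s$.
- Since $|\nabla h(x)|\le C$, we have $|v|\ge cs$. Given the lower derivatives, (5) confines $D^jh(x)$ to a slab of width $C\varepsilon s^{-j}$.

By Fubini's theorem, the set of $p\in\mathcal P_0$ satisfying (6) has measure at most

$$C\varepsilon^{n+1}s^{-k_0},\qquad k_0=2M(2n+1)+n(n+1)/2 .$$

For (b), we have $f^jh(x)=D^jh(x)[f(x),\dots,f(x)]$ plus terms in lower derivatives of $h$. This gives the same bound for the event $|\Psi(x)-\Psi(y)|\le\varepsilon$ when $|f(x)|\ge s/2$.

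For (c), suppose $|\sigma_i(x)|\ge s/2$. The same argument, with $\sigma_i$ and the single jet $j_xh$, bounds the measure of $\{\max_{1\le j\le n}|\sigma_i^jh(x)|\le\varepsilon\}$ by $C\varepsilon^ns^{-k_0}$.

**All points.** Take $\varepsilon=s^{k_0+1}$ with $s$ small. All the functions involved are Lipschitz in $(x,y,u)$, uniformly over $\mathcal P_0$. Suppose that (a), (b) or (c) fails somewhere with $\varepsilon$ in place of $s^k$. Then it also fails at a point of a fixed $\varepsilon$-net, with the thresholds $s/2$ and $C\varepsilon$.

For (a) and (b), the net of $B\times B\times U$ has $O(\varepsilon^{-n})$ points. For (c), the net of $B\times U$ has $O(\varepsilon^{-(n-1)})$ points, because $d+q\le n-1$. So the exceptional set of $p$ has measure at most $C\varepsilon s^{-k_0}=Cs$.

By the Borel–Cantelli lemma, almost every $p$ is exceptional for only finitely many $s=2^{-j}$. Rounding a general $s$ down to a power of two proves the lemma with $k=k_0+2$. ∎

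### A.2 Proof of theorem 1 and corollary 1

**Rest points are not reached.** Let $\psi=|f|^2+\sum_i|\sigma_i|^2$. On compact sets $|\nabla\psi|\le C\sqrt\psi$, and therefore

$$|f\psi|+|\operatorname{tr}(aD^2\psi)|+\sum_i|\sigma_i\psi|\le C\psi .$$

By Itô's formula, $\log\psi(X_t)$ has bounded coefficients as long as $X$ stays in a compact set and $\psi(X)>0$. Since $X$ does not explode, $\psi(X_t)$ cannot reach zero in finite time.

**Covariations are functions of the path.** For smooth $g_1,g_2$, consider the sums of products of increments of $g_1(X)$ and $g_2(X)$ over $[0,t]$, with mesh $2^{-j}$. They converge almost surely to $\int_0^t\Gamma(g_1,g_2)(X_v)\,dv$, simultaneously for all dyadic $t$. Indeed, after localization the $L^2$ error is $O(2^{-j/2})$, which is summable.

The integrand is continuous, so it is recovered by differentiation. By induction, the path $\Phi(X)$ is almost surely a fixed Borel function of the path $h(X)$. The signal therefore determines the two relatively open subsets of $[0,t_0]$

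$$I_1=\{t:\varphi_1(X_t)>0\},\qquad I_2=\operatorname{int}\{t:\varphi_1(X_t)=0\}.$$

Their union is dense.

**Times in $I_1$.** By lemma 1(a), with $B$ large and $s$ small, $X_t$ is the only point at which $\Phi$ takes the observed value $\Phi(X_t)$.

**Times in $I_2$.** Let $I\subset I_2$ be an open interval. Since $\varphi_1=\sum_i(\sigma_ih)^2$, each $(\sigma_ih)(X)$ vanishes on $I$.

If $g(X)$ vanishes on $I$, then its quadratic variation is constant there, so every $(\sigma_ig)(X)$ vanishes on $I$. We apply this to the finitely many functions $g=\sigma_i^jh$. Outside one null set, it follows that $(\sigma_i^jh)(X)=0$ on $I$ for all $i$ and all $1\le j\le n$.

By lemma 1(c), every $\sigma_i(X)$ vanishes on $I$. The stochastic integral in (1) is thus constant on $I$, and $\dot X=f(X)$ there. Consequently the signal is smooth on $I$, and its derivatives of orders $0,\dots,n$ form the vector $\Psi(X_t)$. As $X_t$ is not a rest point, $f(X_t)\ne0$. By lemma 1(b), this vector determines $X_t$.

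**The map $\Lambda$.** The maps $(u,x)\mapsto(u,\Phi(x))$ on $\{\varphi_1>0\}$ and $(u,x)\mapsto(u,\Psi(x))$ on $\{f\ne0\}$ are continuous injections of $\sigma$-compact sets. They therefore have Borel inverses. These give Borel formulas for $X_t$ at the rational times of $I_1\cup I_2$, and continuity gives the rest of the path. On inputs for which this construction fails, set $\Lambda=0$. Nothing in the construction depends on the initial state. ∎

**Corollary 1.** By theorem 1, $g(X_t)$ is almost surely a bounded Borel function of the path $S=(\int_0^{t'}h(X_v)\,dv)_{t'\le t}$. Approximate it in $L^2$ by $F(S)$, with $F$ bounded and continuous. The variable $F(S+\varepsilon\tilde w)$ is $\mathcal Y_t^\varepsilon$-measurable and converges to $F(S)$ in $L^2$. The conditional expectation is at least as accurate as this variable. ∎

### A.3 Proof of theorem 2

Once the noises $\xi_i$ are fixed, a blind policy is a sighted step policy with step $\delta$. Hence $V^\delta_{\rm blind}\le V_*$.

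For the converse, fix $x$, a sighted policy with step $H$, and a number $L$ of decisions. Continue (1) and (2) beyond $\tau$; decisions taken after $\tau$ do not affect $J$. Let $u_i$ be the $i$-th control of the sighted policy, and let

$$Y^i=(r(X_{iH+t},u_i))_{0\le t\le H}.$$

If $X_{iH}$ is a rest point of $u_i$, then $X_{(i+1)H}=X_{iH}$. Otherwise $X_{(i+1)H}=\Lambda(u_i,Y^i)(H)$ almost surely, by theorem 1 and the Markov property. The control $u_0$ is deterministic. By induction, $u_i$ is almost surely a Borel function $\pi_i(Y^0,\dots,Y^{i-1})$.

Fix $\varepsilon>0$. By inner regularity, the finitely many level sets of $\pi_i$ contain compact sets of total probability at least $1-\varepsilon$. Let $\tilde\pi_i$ return the control attached to the nearest of these compact sets. They are disjoint, so $\tilde\pi_i$ is constant on a uniform neighbourhood of each.

Let $\hat Y^i$ be obtained by averaging the samples over consecutive blocks of about $\delta^{-1/2}$ samples and interpolating linearly. As $\delta\downarrow0$, $\hat Y^i\to Y^i$ uniformly, in probability. So for small $\delta$, along the sighted trajectory,

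$$P\big(\tilde\pi_i(\hat Y^0,\dots,\hat Y^{i-1})=u_i\text{ for all }i<L\big)\ge1-2L\varepsilon .$$

Consider the blind policy that applies the rules $\tilde\pi_i$ to its own samples, and drive it by the same $w$ and $\xi$. On the event above, the two controlled trajectories coincide up to time $LH$. The two values therefore differ by at most $C(L\varepsilon+\gamma^{LH})$. Let $\delta\downarrow0$, then $\varepsilon\downarrow0$, then $L\to\infty$.

The equality $V_*=V$ in the elliptic case follows from (10) below. ∎

### A.4 Accuracy of the probe

We say that an event is *very likely* if its complement has probability $O(s^m)$ for every $m$, uniformly in the initial state. All parameters are fixed powers of $H$, so we may intersect polynomially many events that satisfy the same such bounds. Throughout A.4 and A.5, $H$ is small; larger values of $H$ are absorbed in the constants.

Let $B$ be an open ball containing the unit neighbourhood of $\mathcal X$. Multiply $f$, the $\sigma_i$ and $h=r(\cdot,\bar u)$ by a smooth compactly supported function equal to 1 on $B$, and continue the probe beyond $\tau$. This changes nothing before $\tau$, and all derivatives are now bounded. Lemma 1 will be used only inside $B$.

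Call a label $(1,z)$ *compatible* with $x\in\mathcal X$ if some point $\tilde x$ satisfies

$$|\tilde x-x|\le s^{1/3},\qquad\varphi_1(\tilde x)\ge\eta,\qquad|\Phi(\tilde x)-\rho z|\le2\rho .$$

Call a label $(2,z)$ compatible with $x$ if $|f(x)|\ge s^{1/(2k)}$ and $|\Psi(x)-sz|\le2s$. A label is *valid* if it is compatible with some point of $\mathcal X$.

**Lemma 2** *Let $p$ be generic and assume (H1). There are $O(\rho^{-(n+1)})$ valid labels. Two points compatible with the same label are within $s^{1/(2k)}$ of each other. A probe started at $x\in\mathcal X$ very likely returns a label compatible with $x$.*

*Proof.* The count follows from the boundedness of $\Phi$ and $\Psi$ on $B$.

Suppose $x$ and $x'$ are compatible with the same label of type 1. Then $|\Phi(\tilde x)-\Phi(\tilde x')|\le4\rho<\eta^k$. Lemma 1(a) gives $|\tilde x-\tilde x'|<\eta$, so $|x-x'|\le3s^{1/3}\le s^{1/(2k)}$.

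For a label of type 2 we have $|\Psi(x)-\Psi(x')|\le4s<s^{1/2}$. Lemma 1(b), at the scale $s^{1/(2k)}$, gives the same conclusion.

We prove the last assertion in three steps.

**Step 1: the estimates (3).** We show that, very likely,

$$|Z_j(t)-\varphi_j(X_t)|\le e_j\le\rho\tag{7}$$

for all $j\le n$ and all sampling times at which $Z_j$ is defined. For $j=0$ the error is $O(e_0^{3/2})$ in every $L^m$, so Markov's inequality applies.

Assume (7) for the indices $0$ and $j$, and write $\Delta=e_j$. The increments of $h(X)$ and $\varphi_j(X)$ over a time $\Delta$ are very likely at most $\Delta^{1/3}$. Replacing the estimates in (3) by the true values then changes each product by $O(\Delta^{4/3})$, and changes the result by $O(\Delta^{1/3})$.

By Itô's product rule and the Burkholder inequality, the sum formed from the true values differs from $\int_t^{t+\sqrt\Delta}\varphi_{j+1}(X_v)\,dv$ by $O(\Delta^{3/4})$ in every $L^m$. This integral differs from $\sqrt\Delta\,\varphi_{j+1}(X_t)$ by $O(\Delta^{3/4})$ in every $L^m$ as well. After division by $\sqrt\Delta$, the total error is very likely below $\Delta^{1/6}=e_{j+1}$.

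Also, very likely $|X_t-x|\le s^{1/3}$ throughout the probe. When this and (7) hold, a returned label of type 1 is compatible with $x$, with $\tilde x=X_t$.

**Step 2: noise becomes visible.** We use an elementary estimate in the spirit of Norris' lemma [Nor86]. Let $g$ be smooth with bounded derivatives, and suppose that $|\sigma_ig(X_0)|\ge\varepsilon$, with $\varepsilon$ small. Then

$$P\big(|g(X_t)|<\varepsilon^3\text{ for all }t\le\varepsilon^3\big)\le Ce^{-c/\varepsilon}.\tag{8}$$

Indeed, by the exponential martingale inequality, $|\sigma_ig(X_t)|\ge\varepsilon/2$ on $[0,\varepsilon^3]$ outside an event of probability $Ce^{-c/\varepsilon}$. The martingale part of $g(X)$ then has quadratic variation at least $\varepsilon^5/4$. On the event in (8), this martingale stays in $[-C\varepsilon^3,C\varepsilon^3]$. A Brownian motion stays in that interval for a time $\varepsilon^5/4$ with probability at most $Ce^{-c/\varepsilon}$. A time change gives (8).

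Let $S$ be the first time at which $|\sigma_i(X_t)|\ge\theta$ for some $i$. Suppose that $S\le s/8$ and $X_S\in B$. Lemma 1(c) gives $|\sigma_i^jh(X_S)|\ge\theta^k$ for some $1\le j\le n$.

Apply (8) successively to $g=\sigma_i^{j-1}h,\dots,\sigma_ih$, using the strong Markov property. Very likely, at some time before $s/4$,

$$|\sigma_ih(X_t)|\ge\theta^{k3^{n-1}}=\eta^{1/3},\qquad\text{so that}\qquad\varphi_1(X_t)\ge\eta^{2/3}.$$

The oscillation of $\varphi_1(X)$ over each sampling interval is very likely at most $\delta^{1/3}$. By (7), $Z_1\ge2\eta$ at the next sampling time. Thus it is very likely that either the label has type 1 or $S>s/8$.

**Step 3: labels of type 2.** The stochastic integral in (1), stopped at $S$, has quadratic variation at most $C\theta^2s$ during the probe. It is therefore very likely bounded by $\theta$.

If $S>s/8$, Gronwall's lemma then keeps $X$ within $C\theta$ of the solution of $\dot z=f(z)$, $z(0)=x$, on $[0,s/8]$. This interval contains $[0,ns^2]$. Together with (7), this gives

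$$|\hat\Psi-\Psi(x)|\le Cs^2+C\theta s^{-2n}\le s .$$

Moreover, $S>0$ implies $|\sigma_i(x)|<\theta$ for all $i$. By (H1) and compactness, $|f(x)|\ge c\ge s^{1/(2k)}$. A returned label of type 2 is therefore compatible with $x$. ∎

### A.5 Convergence of the algorithm

For $u\in U_H$ held constant, define

$$Q_H(x,u)=E\Big[\int_0^{H\wedge\tau}\gamma^tr(X_t,u)\,dt+\gamma^{H\wedge\tau}V_H(X_{H\wedge\tau})\Big].$$

By discrete-time dynamic programming, $V_H=\max_uQ_H(\cdot,u)$. Also, $Q_H(x,u)$ is the supremum of $J(x;\cdot)$ over adapted $U_H$-valued controls with step $H$ that begin with $u$. By (H2), $Q_H(\cdot,u)$ and $V_H$ are bounded and $\kappa$-Hölder, uniformly in $H$ and $u$. On $T$ we have $V_H=R$.

**The good event.** Fix a compatible point $x_c$ for each valid label $c$. Within an episode, let $x_i$ be the state at the start of move $i$. Let $G_i^*$ be the true discounted reinforcement of that move. Let $\chi_i$ be the indicator that $T$ has not been reached by its end.

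Conditionally on the past, $G_i-G_i^*$ is $O(\sqrt\delta)$ in every $L^m$. Combine this with lemma 2 and a union bound over the whole run. Very likely, all returned labels are valid, the state moves by at most $s^{1/3}$ during each probe, and at every move

$$|x_i-x_{c_i}|\le2s^{1/(2k)},\qquad|G_i-G_i^*|\le s .$$

The first bound also holds for the label returned by the last probe of an episode. Our choice of $b$ gives $s^{\kappa/(2k)}\le H^2$.

Let $\mu_i$ be $G_i^*+\beta\chi_iV_H(x_{i+1})$ minus its conditional mean at the start of the move. The $\mu_i$ are bounded martingale differences. The conditional mean differs from $Q_H(x_i,u_i)$ only through the probe, and hence by $O(s^{\kappa/2})=O(H^2)$.

Define an auxiliary table $M$ on valid labels, initially zero. Whenever (4) is applied with the step size $\lambda=H^5\beta^i$, put

$$M(c_i,u_i)\leftarrow(1-\lambda)M(c_i,u_i)+\lambda\mu_i .$$

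Fix one entry and let $F=\exp(\pm H^{-5/2}M(c,u))$. Its step size $\lambda$ is predictable and at most $H^5$; it is zero when another entry is updated. Hoeffding's lemma and the weighted arithmetic–geometric mean inequality give

$$E[F_{\rm new}\mid\text{past}]\le F^{1-\lambda}e^{C\lambda}\le F+\lambda e^C .$$

There are at most $H^{-A-2}$ moves. Optional stopping gives

$$P\big(\sup|M(c,u)|>H^2\big)\le CH^{-A-2}\exp(-H^{-1/2}).$$

So, very likely, $|M|\le H^2$ for all valid entries at all times. We now work on the intersection of these events.

**The table stays almost optimistic.** On this event,

$$\hat Q_i=Q_H(x_{c_i},u_i)+\mu_i+\beta\chi_i\big(W(c_{i+1})-V_H(x_{c_{i+1}})\big)+O(H^2).$$

For valid labels put $D(c,u)=Q(c,u)-Q_H(x_c,u)-M(c,u)$. The difference $W(c)-V_H(x_c)$ lies between $\min D-H^2$ and $\max D+H^2$. Each update therefore has the form

$$D(c_i,u_i)\leftarrow(1-\lambda)D(c_i,u_i)+\lambda(\beta\chi_iD'+\zeta),$$

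where $D'\in[\min D,\max D]$ and $|\zeta|\le C_1H^2$.

Since $1-\beta\ge cH$, the interval $[-C_1H^2/(1-\beta),\,2/H]$ is preserved by these updates. It contains the initial values. Hence, at all times,

$$-C\le Q(c,u)\le C/H,\qquad W(c)\ge V_H(x_c)-CH .\tag{9}$$

**Summation within an episode.** Let $Q_i$ and $W_i$ denote the tables just before update $i$. The choice of control is greedy, so $Q_i(c_i,u_i)=W_i(c_i)$. By (9), one update changes $W$ by $O(H^4)$.

There are at most $H^{-2}$ moves. If the episode is truncated, the last value term is $O(\gamma^{1/H}/H)$. Telescoping gives

$$\sum_i\beta^i\big(Q_i(c_i,u_i)-\hat Q_i\big)=W_0(c_0)-\sum_i\beta^iG_i+O(H^2).$$

By (9) and the Hölder continuity of $V_H$, we have $W_0(c_0)\ge V_H(x^e)-CH$. Also $\sum_i\beta^iG_i=\mathcal R^e+O(s/H)$. Therefore

$$V_H(x^e)-\mathcal R^e\le\sum_i\beta^i\big(Q_i(c_i,u_i)-\hat Q_i\big)+CH .$$

This also holds, with an empty sum, if $T$ is reached during the initial probe, because $V_H=R$ on $T$.

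**Summation over episodes.** By (4), each term of the last sum is exactly $H^{-5}$ times the decrease of one table entry. By (9) and lemma 2, the total over the first $N$ episodes is

$$H^{-5}\sum_{c,u}\big(1/H-Q(c,u)\big)\le CH^{-6-q}\rho^{-(n+1)}=CH\cdot H^{-A},$$

where $Q$ is the table after episode $N$. The remaining terms contribute at most $CHN$. This proves theorem 3. ∎

### A.6 Hypothesis (H2) and the elliptic case

**Verification of (H2).** Drive $X$ and $X'$ from $x$ and $x'$ with the same noise and the same control process. The Lipschitz assumption gives

$$E\sup_{t\le t_0}|X_t-X_t'|^2\le Ce^{Ct_0}|x-x'|^2 .$$

If $T$ is empty, the two payoffs therefore differ by at most $C(e^{Ct_0}|x-x'|+\gamma^{t_0})$.

In the elliptic case, suppose that $X$ exits first, and put $\Delta=|X_\tau-X'_\tau|$. Take an exterior ball of fixed radius $\varrho$ and centre $z_0$ touching $\overline O$ at $X_\tau$. The function $\varrho^{-m}-|z-z_0|^{-m}$ is nonnegative on $\overline O$ and vanishes at $X_\tau$. For large $m$, the generator of every control maps it to a function that is at most $-c$ on $\overline O$.

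Hence the conditional mean of the remaining exit time of $X'$ is at most $C\Delta$. The conditional mean of the size of its remaining displacement is at most $C\sqrt\Delta$. Its expected remaining payoff thus differs from $R(X_\tau)$ by at most $C\sqrt\Delta$. Altogether, the two payoffs differ by at most $C(e^{Ct_0}|x-x'|^{1/2}+\gamma^{t_0})$.

In both cases, taking $t_0$ to be a small multiple of $\log(1/|x-x'|)$ proves (H2).

**Approximation of $V$ by $V_H$.** Put

$$\mathcal A(x,u)=-\Big(V(x)\ln\gamma+r(x,u)+f(x,u)\cdot\nabla V(x)+\tfrac12\operatorname{tr}\big(a(x,u)D^2V(x)\big)\Big).$$

We use the Evans–Krylov theorem up to the boundary ([Eva82], [Kry83]), together with the standard verification theorem. They state that in the elliptic case $V\in\mathcal C^{2,\alpha}(\overline O)$ for some $\alpha\in(0,1)$, that $V=R$ on $\partial O$, and that $\min_{u\in U}\mathcal A(x,u)=0$ on $\overline O$.

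By Itô's formula,

$$V(x)-J(x;u(\cdot))=E\int_0^\tau\gamma^t\mathcal A(X_t,u_t)\,dt .$$

The function $\mathcal A$ is $\alpha$-Hölder in $x$ and Lipschitz in $u$. At each time $iH$, choose a control that minimizes $\mathcal A(X_{iH},\cdot)$ over $U_H$. This minimum is $O(H)$, and the mean displacement during one step is $O(\sqrt H)$. Therefore

$$0\le V-V_H\le CH^{\alpha/2}.\tag{10}$$

**Proof of corollary 2.** By the Borel–Cantelli lemma, the conclusion of theorem 3 holds in all but finitely many phases. By (10), the regret against $V$ over any initial part of such a phase is at most $CH^{\alpha/2-A}$. The other phases contribute a finite amount.

If episode $N$ lies in the phase with step $H$, and this is not the first phase, then $H^{-A}\le2^AN$. Summing the geometric series gives the result with $\epsilon=\alpha/(2A)$. ∎
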